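# Lower Bounds for Growing a Cut: Online Multiway Cuts, and k-Cuts for k > n/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Saran and Vazirani gave two algorithms, EFFICIENT and SPLIT, that grow a k-cut one cut at a time and finish within a factor of 2 − 2/k of the optimal. We determine two limits of this approach.

Suppose first that k terminals to be separated arrive one by one in a known graph, and that deleted edges cannot be restored. Gomory-Hu cuts still achieve 2 − 2/k. We show that no online algorithm achieves a factor below 2 − 2/k^0.28, even with randomization and unlimited computing time, and even on unweighted series-parallel graphs. Hence the best constant factor for online multiway cut is exactly 2.

Second, we answer the question of Saran and Vazirani about k > n/2. On weighted graphs with n vertices, the worst-case ratio is exactly 2 − 2/min(k, 2(n−k)+2) for EFFICIENT, and exactly 2 − 2/min(k, n−k+2) for SPLIT.

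## 1 Introduction

Let G = (V, E) be a connected undirected graph with n vertices and positive edge weights. A *k-cut* is a set of edges whose deletion leaves k components. A *multiway cut* for terminals s_1, …, s_k is a set of edges whose deletion leaves no two terminals connected. In the *online* multiway cut problem, G is given in advance and the terminals are revealed one at a time. After seeing s_j, the algorithm must hold a multiway cut F_j for s_1, …, s_j, with F_{j−1} ⊆ F_j. It achieves a factor ρ if, for every fixed sequence of terminals, the expected weight of F_k is at most ρ times the weight of a minimum multiway cut.

Saran and Vazirani [SV] showed that n − 1 Gomory-Hu cuts, computed before k is known, yield a k-cut within 2 − 2/k of the optimal for every k. Their algorithm EFFICIENT simply adds one cut after another. The same method solves the online multiway cut problem with the same guarantee.

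Our main result is that, in this setting, no method improves on the constant 2. For each k we construct a series-parallel graph on which every online algorithm loses a factor of at least 2 − 2/k^0.28. The bound needs no complexity assumption. It holds even if the algorithm knows k and the distribution from which the terminals are drawn.

Our second result concerns k-cuts themselves. The examples in [SV] show that 2 − 2/k is tight for EFFICIENT and for its companion SPLIT when k ≤ (n+1)/2. That paper asks whether a better analysis exists for k > n/2. We find both worst-case ratios for all n and k. The bound 2 − 2/k is tight for SPLIT precisely when k ≤ n/2 + 1, and for EFFICIENT precisely when k ≤ (2n+2)/3. For n/2 + 1 < k < n, SPLIT has the strictly better guarantee.

For offline multiway cut, a factor of 2 − 2/k was obtained in [DJPSY] and lowered to 3/2 − 1/k in [CKR]. The current record is 1.2787, due to Brakensiek, Huang, Potechin and Zwick (see [CM]). Our bound shows that none of these constant-factor improvements has an online counterpart. Online cut problems in a known graph were studied in [AAABN], where a polylogarithmic factor is obtained for the more general multicut problem. We know of no earlier nontrivial lower bound for multiway cut with arriving terminals.

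For k-cut, [Ma] rules out every constant below 2 in polynomial time, assuming the Small Set Expansion Hypothesis. Tight ratios for generalizations of SPLIT are given in [XCY], but they do not depend on n. Conditions under which SPLIT is exact for k = 3 appear in [Ro].

Section 2 gives the online algorithm, and Section 3 the online lower bound. Sections 4 and 5 sharpen the guarantees of EFFICIENT and SPLIT, and Section 6 gives matching examples.

## 2 Algorithm ONLINE

We write wt(S) for the weight of an edge set S, and comps(S) for the number of components left when S is deleted. A *cut* is the set of edges joining a vertex set to its complement. OPT is the optimal weight for the problem under discussion.

Gomory and Hu [GoHu] showed that n − 1 maximum flow computations produce a weighted tree H on V with the following properties. Each edge of H splits V in two, and its weight is that of the corresponding cut of G. For any two vertices, a lightest edge on the tree path between them gives a minimum cut of G separating them.

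**Algorithm ONLINE:**

1. Compute H, and start with the forest H and the empty edge set F_1.
2. When s_j arrives, j ≥ 2, find the earlier terminal s_{π(j)} in the same tree of the forest.
3. Remove from the forest a lightest edge on the path from s_j to s_{π(j)}. Add its cut to F_{j−1} to obtain F_j.

After each arrival, every tree of the forest holds exactly one terminal. So the path in H between any two terminals has lost an edge, and the cut of that edge separates them in G.

The following is a routine adaptation of [SV]. Gomory-Hu cuts were applied to the offline problem with terminals in [CGN].

**Theorem 1** *For k ≥ 2 terminals, ONLINE achieves a factor of 2 − 2/k.*

**Proof:** Delete an optimal multiway cut, and let a_i be the cut of G around the component of s_i. Then Σ wt(a_i) ≤ 2·OPT. The cut added for s_j is a minimum cut between s_j and s_{π(j)}, so it is no heavier than either a_j or a_{π(j)}.

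The pairs {j, π(j)} form a tree on {1, …, k}. Root it at the index of a heaviest a_i, and charge each pair to its end farther from the root. This gives

wt(F_k) ≤ Σ wt(a_i) − max wt(a_i) ≤ (1 − 1/k)·2·OPT. ∎

## 3 Lower bound for online algorithms

The goal of this section is the following theorem.

**Theorem 2** *For every k ≥ 3 there is an unweighted series-parallel graph with the following property. For every randomized online algorithm, there is a fixed sequence of k terminals on which*

E[wt(F_k)] ≥ (2 − 2/k^0.28)·OPT.

Together with Theorem 1, this gives:

**Corollary 1** *The smallest constant factor achievable for online multiway cut, over all numbers of terminals, is 2. This holds for both deterministic and randomized algorithms.*

The idea is already visible for k = 3. Take a path of L edges from s_1 to s_2, make each edge the base of a triangle with a new apex, and give all edges weight 1/2. To separate s_1 from s_2, the algorithm must delete two edges of some triangle. Now let s_3 be the apex of a random triangle. The three edges of that triangle form a multiway cut of weight 3/2.

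With probability at least 1 − 1/L, the algorithm has cut a different triangle, say one nearer to s_2. The chain from s_1 through the chosen triangle is 2-edge-connected, so two further edges must go. As L grows, the ratio tends to 4/3. Thus Theorem 1 is exactly optimal for three terminals.

We repeat this step inside the edges of the chosen triangle. The recursion is in the spirit of the diamond graphs of [IW]. The basic step hides the cycle of the path-and-cycle example of [SV] among many copies.

There is one obstacle. Once two sides of a triangle are deleted, the third side buys another component at half price, and a later terminal may land in that component. We therefore weight the sides in the proportion 2 : 1 : 1. Every component cut out of a triangle then costs at least as much as isolating its apex. In the language of [Cu], the strength of the triangle equals the degree of the apex.

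**The weights.** Start with the multiset {1}. For j = 3, …, k, remove a largest element, call it w_j, and insert 2w_j/3, w_j/3 and w_j/3. Then 1 = w_3 ≥ … ≥ w_k, and the final multiset has sum

W = 1 + Σ_{j=3}^k w_j/3.

**Lemma 1** *1/W < 1.6/k^0.28.*

**Proof:** Let q satisfy (2/3)^q + 2(1/3)^q = 1. Direct evaluation gives 1.39 < q < 1.4, and so 1 − 1/q > 0.28. The sum of the q-th powers of the elements remains 1 throughout.

At the end there are 2k − 3 ≥ k elements, all in [w_k/3, w_k]. The smallest is at most k^{−1/q}, so the largest is at most 3k^{−1/q}. Hence

1 ≤ W·(3k^{−1/q})^{q−1} < 1.6·W/k^0.28. ∎

**The graph.** Let L = 3k. We define two kinds of *pieces*, each having two *poles* and a *capacity*.

- A *cable* of capacity w < w_k is a single edge of weight w. A cable of capacity w ≥ w_k consists of L links of capacity w, joined in series and numbered in order.
- A *link* of capacity w has poles u, v and an *apex* z. It consists of a cable of capacity 2w/3 from u to v, and cables of capacity w/3 from u to z and from z to v.

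Pieces that are joined share only poles. The recursion ends because capacities fall geometrically. Let G be a cable of capacity 1 with poles s_1 and s_2. This graph is series-parallel. We remove its weights at the end of the proof.

An edge set *severs* a piece if it meets every path between the poles inside that piece. A link is severed exactly when its u–v cable and at least one of its other two cables are severed. A cable made of links is severed exactly when one of its links is. By induction, the least weight of a set severing a piece equals the capacity of the piece.

**The terminals.** Together with the terminals we define graphs S_2, …, S_k, called *skeletons*. The edges of a skeleton are pieces that partition E, each joining its two poles. S_2 has the single edge G. For j = 3, …, k:

1. Let e_j be an edge of S_{j−1} that is a cable of largest capacity, with ties broken by a fixed rule.
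2. Choose one of the L links of e_j uniformly at random, and let s_j be its apex.
3. Obtain S_j by replacing e_j with the L − 1 other links and the three cables of the chosen link.

The capacities of the cables in the skeleton follow the multiset process above. So e_j has capacity w_j ≥ w_k, and it is indeed made of links. A link that is not chosen remains a single edge in all later skeletons.

**Lemma 2** *For every outcome of the random choices, OPT ≤ W.*

**Proof:** Delete from S_j all edges that are cables. In passing from j − 1 to j, the remaining graph gains a pendant path, possibly empty, at each pole of e_j, and it gains the isolated vertex s_j. By induction, no two terminals are connected. So severing all cables of S_k gives a multiway cut of G, and this can be done with weight W. ∎

Now fix a deterministic online algorithm. Let R_j be the set of edges of S_j severed by F_j. For a set R of edges of S_j, let cap(R) be its total capacity, and let comps_j(R) be the number of components of S_j − R. A path of unsevered pieces yields a path in G − F_j. Therefore

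comps_j(R) ≥ j whenever R ⊇ R_j.  (1)

Put h_j = 1 if F_{j−1} severs e_j and the link chosen at step j is the first link of e_j that F_{j−1} severs. Otherwise put h_j = 0. Both F_{j−1} and e_j are determined before the link is chosen, so E[h_j] ≤ 1/L.

Define the *prices* p_2 = 1 and p_j = 2w_j/3 for j ≥ 3. They are nonincreasing. Let

P_j = 1 + Σ_{i=3}^j (p_i − h_i·w_i/3).

We want to show that the algorithm has paid at least P_j by step j. For the induction we need a stronger statement: however its solution is extended, each spare component costs the current price on top of P_j.

**Lemma 3** *For 2 ≤ j ≤ k and every set R of edges of S_j containing R_j,*

cap(R) ≥ P_j + p_j·(comps_j(R) − j).

**Proof:** For j = 2, R consists of the single edge of S_2, and both sides equal 1.

Let j ≥ 3, and write e, w, p for e_j, w_j, p_j. By the induction hypothesis, (1), and p ≤ p_{j−1}, every edge set R′ ⊇ R_{j−1} of S_{j−1} satisfies

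cap(R′) ≥ P_{j−1} + p·(comps_{j−1}(R′) − j + 1).  (2)

Let N be the subgraph of S_j that replaced e. Let Y be the part of R in N, and let X = R − Y. Since F_{j−1} ⊆ F_j, we have X ⊇ R_{j−1} − {e}. Let r + 1 be the number of components of N − Y.

N consists of L − 1 bridges of capacity w > p, and one triangle with capacities p, p/2, p/2. Each deleted bridge adds one component. Deleting two sides of the triangle adds one component and costs at least p. Deleting all three adds two and costs 2p. Hence

cap(Y) ≥ pr,  (3)

cap(Y) ≥ w + p(r − 1) if Y contains a bridge.  (4)

If the poles of e remain connected in N − Y, then comps_j(R) = comps_{j−1}(X) + r. If they do not, then

comps_j(R) = comps_{j−1}(X ∪ {e}) + r − 1.  (5)

In either case comps_j(R) ≤ comps_{j−1}(X) + r.

*Case 1: e ∉ R_{j−1}.* Then h_j = 0 and X ⊇ R_{j−1}. Adding (2) for R′ = X to (3), we get

cap(R) ≥ P_{j−1} + p·(comps_{j−1}(X) + r − j + 1) ≥ P_j + p·(comps_j(R) − j).

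*Case 2: e ∈ R_{j−1}.* Then F_j also severs e. So Y separates the poles of e in N, and (5) holds.

If h_j = 0, the first link severed by F_{j−1} was not chosen. It is then a bridge of N that lies in Y, and (4) applies. If h_j = 1, then (3) gives cap(Y) ≥ w − w/3 + p(r − 1). So in both situations

cap(Y) − w ≥ p(r − 1) − h_j·w/3.

Add this to (2) for R′ = X ∪ {e}. The left sides sum to cap(R), and by (5) we obtain

cap(R) ≥ P_{j−1} − h_j·w/3 + p·(comps_j(R) − j + 1) = P_j + p·(comps_j(R) − j). ∎

We can now prove Theorem 2. The pieces in R_k are edge-disjoint and each is severed by F_k, so wt(F_k) ≥ cap(R_k). By Lemma 3 and (1), cap(R_k) ≥ P_k. Taking expectations,

E[wt(F_k)] ≥ 1 + (2 − 1/L)(W − 1) ≥ (2 − 1/L − 1/W)·W.

By Lemma 1 and L = 3k, we have 1/L + 1/W < 2/k^0.28.

For a randomized algorithm, this bound holds for each outcome of its coins. By averaging, as in [Ya], it holds for the expectation over the coins on some fixed sequence of terminals. On that sequence OPT ≤ W, by Lemma 2.

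Finally, scale the weights to integers, and replace each edge of weight c by c paths of two unit edges. The graph stays series-parallel, and the optimum does not increase. An online algorithm for the new graph gives one for the weighted graph at no greater cost: delete an edge as soon as all of its paths are broken. This completes the proof of Theorem 2. ∎

## 4 Performance guarantee for EFFICIENT

We turn to the minimum k-cut problem. From here on, 2 ≤ k ≤ n and t = n − k. Let A be a minimum k-cut. Its *parts* are the components V_1, …, V_k of G − A.

EFFICIENT [SV] starts from a list of cuts, each a minimum cut between some two vertices. For every edge, the list must contain a minimum cut between its ends. The Gomory-Hu cuts form such a list.

The algorithm scans the list by increasing weight, and picks each cut that is not contained in the union of those already picked. It stops when this union B has comps(B) ≥ k. If there are more than k components, it puts back edges until k remain. We bound the weight of all of B.

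**Theorem 3** *EFFICIENT finds a k-cut of weight at most (2 − 2/min(k, 2t+2))·OPT.*

Let λ be the weight of the heaviest cut picked. We give one bound that is good for large λ and another that is good for small λ. The first is implicit in [SV].

**Lemma 4** *wt(B) ≤ (2 − 2/k)·OPT, and wt(B) ≤ 2·OPT − λ.*

**Proof:** Let a_i be the cut around V_i, numbered so that wt(a_1) ≤ … ≤ wt(a_k). Suppose the cut b is picked when the current union is U, and let c = comps(U) < k.

Since comps(a_1 ∪ … ∪ a_c) > c, some edge of a_1 ∪ … ∪ a_c is missing from U. The list has a cut of weight at most wt(a_c) that contains this edge. That cut is not contained in U, so it does not come before b. Thus wt(b) ≤ wt(a_c).

Each cut picked increases c, because it separates the ends of an edge outside U. Hence

wt(B) ≤ wt(a_1) + … + wt(a_{k−1}) = 2·OPT − wt(a_k).

Both λ and 2·OPT/k are at most wt(a_k). ∎

**Lemma 5** *wt(B) ≤ OPT + tλ.*

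**Proof:** Fix a part V_i, and regard it at first as a single class. Go through the picked cuts. Whenever a cut separates two vertices of one class, retain it and refine the classes by its two sides. At most |V_i| − 1 cuts are retained.

Every edge of B inside V_i ends with its two vertices in different classes, so it belongs to a retained cut. These edges therefore weigh at most (|V_i| − 1)λ. Summing over the parts gives wt(B − A) ≤ tλ. ∎

Add t times the second bound of Lemma 4 to the bound of Lemma 5. The terms in λ cancel, leaving

(t + 1)·wt(B) ≤ (2t + 1)·OPT.

This is the factor 2 − 2/(2t+2). With the first bound of Lemma 4, Theorem 3 follows. ∎

## 5 Performance guarantee for SPLIT

SPLIT [SV] performs k − 1 iterations. In each, it deletes a lightest cut among those that split a component of the current graph. Both sides of such a cut are connected, so each iteration adds exactly one component.

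**Theorem 4** *SPLIT finds a k-cut of weight at most (2 − 2/min(k, t+2))·OPT.*

The factor 2 − 2/k is Theorem 3 of [SV], so it remains to prove the factor 2 − 2/(t+2).

A *cell* is a nonempty intersection of a part with a component of the current graph. Call an iteration *inner* if it splits a cell, and *outer* otherwise. An outer iteration deletes only edges of A. There are k cells at the start and never more than n. So the number y of inner iterations is at most t.

Let d_i be the weight deleted in iteration i. For 1 ≤ i ≤ k, define

u_i = k − 1 − (the number of outer iterations before i),

Q_i = OPT − (the weight deleted by outer iterations before i).

Here i = k refers to the end of the run, so u_k = y. The edges of A that survive to iteration i weigh at most Q_i.

**Lemma 6** *For 1 ≤ i ≤ k − 1, d_i ≤ 2Q_i/(u_i + 1).*

**Proof:** Consider the number of cells minus the number of components. It starts at k − 1, drops by one in an outer iteration, and does not drop in an inner one. Before iteration i it is therefore at least u_i ≥ 1.

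It follows that at least u_i + 1 cells share their component with another cell. In the current graph, the edges leaving such a cell split its component, and they all belong to A. Each edge leaves at most two cells. So one of these cuts weighs at most 2Q_i/(u_i + 1). ∎

The total weight D deleted by SPLIT satisfies

D − OPT = Σ_{i inner} d_i − Q_k.  (6)

If y = 0, then D ≤ OPT. Assume y ≥ 1, so that every u_i is positive.

An inner iteration changes neither u_i nor Q_i. An outer iteration has u_{i+1} = u_i − 1, and Lemma 6 gives Q_{i+1} ≥ Q_i·(u_i − 1)/(u_i + 1). Hence the quantity Q_i/(u_i(u_i + 1)) never decreases.

Let i be an inner iteration with the largest d_i, and put u = u_i and Q = Q_i. Then Q_k ≥ Q·y(y+1)/(u(u+1)). By (6) and Lemma 6,

D − OPT ≤ 2yQ/(u+1) − Q·y(y+1)/(u(u+1)) = Q·y(2u − y − 1)/(u(u+1)).

Since u and y are integers,

u(u+1) − (y+2)(2u − y − 1) = (u − y − 1)(u − y − 2) ≥ 0.

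Therefore D − OPT ≤ Q·y/(y+2) ≤ OPT·t/(t+2). This proves Theorem 4. ∎

## 6 Lower bound for EFFICIENT and SPLIT

Neither guarantee can be improved, for any n and k.

**Theorem 5** *Let 2 ≤ k ≤ n. For each of the two algorithms, there are weighted graphs on n vertices on which its ratio is arbitrarily close to the bound of Theorem 3 or Theorem 4, respectively, however ties are broken.*

**Proof:** Let m = min(k, 2t+2) for EFFICIENT, and m = min(k, t+2) for SPLIT. We must approach 2 − 2/m. This is trivial for m = 2, so let m ≥ 3.

Put s = min(t, m − 2) and j = m − 1 − s. Then s ≥ 1 and 1 ≤ j ≤ s + 1. In the case of SPLIT, j = 1. Fix a rational ε with 0 < ε < 1/2.

The *core* of the graph has m vertices, divided into a set J of size j and a set K of size s + 1. Each vertex of J is joined to each vertex of K by an edge of weight 1/(s+1). Any two vertices of K are joined by an edge of weight

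β = (1 − j/(s+1) + ε)/s > 0.

Within the core, vertices of J have weighted degree 1, and vertices of K have weighted degree 1 + ε. To one vertex of K we attach

- k − m *light* leaves, by edges of weight ε;
- s *medium* leaves, by edges of weight 1 − ε;
- t − s *heavy* leaves, by edges of weight 2.

There are k + t = n vertices in all. Deleting the core edges and the light edges leaves k components, so

OPT ≤ m/2 + nε.

A cut that splits K contains at least one edge at each vertex of J, and at least s edges inside K. Its weight is thus at least j/(s+1) + sβ = 1 + ε.

Now consider a cut of weight at most 1 whose two sides are connected. One side avoids K. Since V − K is an independent set, that side is a single vertex: a light leaf, a medium leaf, or a vertex of J. There are (k − m) + s + j = k − 1 such cuts. They are disjoint, and deleting them one after another adds one component each time.

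Every cut on the list of EFFICIENT is a minimum cut between two vertices, so its sides are connected. Each of the k − 1 cuts above is the only minimum cut between its vertex and a neighbor in K, so it is on the list. Hence EFFICIENT picks exactly these cuts.

SPLIT first cuts off the light leaves and then the medium leaves. This leaves the core intact, so it finishes by cutting off the single vertex of J.

In both cases the weight deleted is at least s(1 − ε) + j = m − 1 − sε. As ε tends to 0, the lower bound on the ratio tends to (m − 1)/(m/2) = 2 − 2/m. The weights can be scaled to integers. ∎

## 7 Discussion and open problems

For online multiway cut the constant is settled, but the lower-order term is not. The best factor for k terminals lies between 2 − 2/k^0.28 and 2 − 2/k, and it equals the latter for k = 3. In our construction the optimum grows only as a small power of k, because later terminals are cheaper to separate than earlier ones. Is this decay unavoidable? If so, some online algorithm should achieve 2 − Ω(1/k^c) with c < 1.

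The proof of Theorem 2 also relies on the order of arrival, since the prices must not increase. Can a constant below 2 be achieved when an arbitrary set of terminals arrives in random order?

Theorem 2 rests on uncertainty about which vertices must be separated. It therefore does not bear on whether minimum k-cut can be approximated offline within a constant below 2.

Saran and Vazirani expected SPLIT to do better than EFFICIENT in practice. Theorems 3 to 5 confirm this in the worst case for n/2 + 1 < k < n. The cores in Section 6 are dense, and it would be interesting to know the exact ratios for planar graphs in this range.

## References

[AAABN] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. A general approach to online network optimization problems. *ACM Trans. Algorithms* 2, 2006.

[CGN] C. Chekuri, S. Guha and J. Naor. The Steiner k-cut problem. *SIAM J. Discrete Math.* 20, 2006.

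[CKR] G. Călinescu, H. Karloff and Y. Rabani. An improved approximation algorithm for multiway cut. *J. Comput. System Sci.* 60, 2000.

[CM] D. Chakarov and Y. Makarychev. An integrality-gap lower bound of 1.2325 for minimum multiway cut. arXiv:2611.06957, 2026.

[Cu] W. H. Cunningham. Optimal attack and reinforcement of a network. *J. ACM* 32, 1985.

[DJPSY] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.* 23, 1994.

[GoHu] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM* 9, 1961.

[IW] M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.* 4, 1991.

[Ma] P. Manurangsi. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. *Algorithms* 11, 2018.

[Ro] A. Rodado Amaris. When is greedy exact for weighted minimum 3-cut? arXiv:2610.34851, 2026.

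[SV] H. Saran and V. V. Vazirani. Finding k cuts within twice the optimal. *SIAM J. Comput.* 24, 1995.

[XCY] M. Xiao, L. Cai and A. C. Yao. Tight approximation ratio of a general greedy splitting algorithm for the minimum k-way cut problem. *Algorithmica* 59, 2011.

[Ya] A. C. Yao. Probabilistic computations: toward a unified measure of complexity. *Proc. FOCS*, 1977.
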